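# Finite-Rank Kernel Bandits: Experimental Design Is Near-Optimal for the Worst-Case Mean Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximization of $m+f$ over a finite decision set from evaluations with Gaussian noise. The mean function $m$ is known, and $f$ is an unknown bounded function in the RKHS of a kernel of rank $d\ge2$. For every such kernel and every horizon, we show that the minimax regret under the least favorable $m$ is given by an experimental design criterion, up to a factor $O(\log^{11}d)$. This factor does not depend on the horizon, or on the size or dimension of the decision set. The new part is the lower bound. It holds against all adaptive algorithms, even when $m$ only marks a subset of the decisions as feasible.

## 1 Introduction

When one searches through protein sequences or system configurations, trials are noisy and the candidates vastly outnumber them. A kernel lets each trial inform us about many candidates. Srinivas, Krause, Kakade and Seeger [1] bounded the regret on a Gaussian process sample by $O(\sqrt{T\beta_T\gamma_T})$, where the information gain $\gamma_T$ is the value of an experimental design problem. They emphasized that the dimension of the decision space does not appear explicitly. It does enter through $\beta_T$, which grows with the logarithm of the number of decisions. Which design criterion gives the true regret, and is bandit optimization really as hard as that design problem?

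These questions arise already for kernels of finite rank $d$, that is, for linear bandits. Here $\gamma_T$ is of order $d\log T$. Up to logarithms, the minimax regret on a set $D$ lies between $\sqrt{dT}$ and $\min\{d,\sqrt{d\log|D|}\}\sqrt T$ [2, 3, 4]. Ma and Scarlett [5] proved a lower bound of order $\sqrt{T\gamma_T/\log T}$ for nonconstant continuous kernels on compact domains, which corresponds to the lower end of this range. On the algorithmic side, [6, 7] replaced the union bound over decisions by a Gaussian width. Maiti, Xu and Jamieson [8] showed that this width is necessary for non-adaptive methods. They also found a decision set on which adaptivity beats it by a polynomial factor.

We show that the width nevertheless gives the best guarantee that depends on the kernel alone. The quantity $\beta_T\gamma_T$ ignores the mean function and cannot increase when decisions are removed. We therefore ask for the minimax regret in the worst case over known mean functions and feasible subsets, and we determine it up to a polylogarithmic factor in the rank. The situation resembles discrepancy theory, where the worst case over subsets has a geometric description [9]. Our results are minimax rather than Bayesian, and do not cover infinite rank.

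## 2 Analysis of Width-Optimal Designs

Let $D$ be a finite set and $k(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi(D)$ spans $\mathbb R^d$ and $d\ge2$. Put $L=\log(ed)$. The letters $c,C$ denote positive universal constants that may change from line to line, and $g$ denotes a standard Gaussian vector.

Decision $x$ has reward $m(x)+f(x)$. The function $m:D\to[-\infty,\infty)$ is known, and $\{m>-\infty\}$ is the nonempty *feasible set*. The function $f=\langle\theta,\phi\rangle$ is unknown, and $|f|\le1$ on the feasible set. Querying $x_t$ returns $f(x_t)$ plus independent $N(0,1)$ noise. Algorithms may be randomized and may depend on $\phi$, $m$ and $T$. Define

$$R_T^*=\sup_m\inf_{\rm alg}\sup_f\ \mathbb E\sum_{t=1}^T\big[\max(m+f)-(m+f)(x_t)\big].$$

The simple regret $\mathcal E_T^*$ is defined likewise, except that the algorithm makes $T$ free queries anywhere in $D$ and is charged only for one final recommendation $\hat x$.

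The Gaussian width of a finite set $A$ is $w(A)=\mathbb E\max_{a\in A}\langle a,g\rangle$. A *design* on $V\subseteq D$ is a distribution $\pi$ on $V$ such that $A_\pi=\sum_x\pi(x)\phi(x)\phi(x)^\top$ is invertible on the span of $\phi(V)$. Working in that span, set

$$\omega(V)=\min_\pi w\big(A_\pi^{-1/2}\phi(V)\big),\qquad \omega_*=\max_{\emptyset\ne V\subseteq D}\omega(V).\tag{1}$$

Thus $\omega(V)/\sqrt T$ is the expected maximum over $V$ of the least squares error, under the best fractional allocation of $T$ samples. Our main result says that $\omega_*^2$ is the correct replacement for $\beta_T\gamma_T$ in this setting.

**Theorem 1** *For every kernel of rank $d\ge2$ on a finite set and every $T\ge1$,*

$$cL^{-11}\min\{T,\omega_*\sqrt T\}\le R_T^*\le C\min\{T,\omega_*\sqrt T\}.$$

*The lower bound holds even if $m$ takes only the values $0$ and $-\infty$.*

Behind this is the following statement. For the worst feasible set, adaptive optimization gains at most a polylogarithmic factor over one non-adaptive experiment that estimates $f$ everywhere.

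**Theorem 2** *Under the same assumptions,*

$$cL^{-11}\min\{1,\omega(D)/\sqrt T\}\le \mathcal E_T^*\le C\min\{1,\omega(D)/\sqrt T\}.$$

*The upper bound is attained by a fixed design that does not depend on $m$. The lower bound holds even if $m$ takes only the values $0$ and $-\infty$.*

**Tools.** Let $\mathcal P(A,\delta)$ be the largest number of points of $A$ at pairwise distance at least $\delta$. For a finite $A\subset\mathbb R^r$ in the ball of radius $R$ about the origin, we use the following standard facts [10].

- We have $\operatorname{diam}(A)/\sqrt{2\pi}\le w(A)\le R\min\{\sqrt r,\sqrt{2\log|A|}\}$.
- The variable $\max_a\langle a,g\rangle$ has variance at most $R^2$. It exceeds its mean by more than $R\sqrt{2s}$ with probability at most $e^{-s}$.
- (Sudakov) $\delta\sqrt{\log\mathcal P(A,\delta)}\le Cw(A)$.
- (Chaining) $w(A)\le\sqrt r+C\sum_\delta\delta\sqrt{\log\mathcal P(A,\delta)}$, summed over $\delta\in\{1,2,4,\dots\}$ with $\delta\le2R$.

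The Kiefer–Wolfowitz theorem [11] gives a design with $|A_\pi^{-1/2}\phi(x)|^2$ at most the rank everywhere, with equality on its support. This yields the last inequality in

$$\sqrt{d/(2\pi)}\le\omega(D)\le\omega_*\le\min\{d,\sqrt{2d\log|D|}\}.\tag{2}$$

For the first, take any design on $D$ and coordinates in which $A_\pi=I$. Then $\mathbb E_\pi|\phi|^2=d$ and $|\mathbb E_\pi\phi|\le1$, so $\operatorname{diam}(\phi(D))^2\ge2(d-1)\ge d$. In these coordinates we also have $\max_x|\phi(x)|\le1+\sqrt{2\pi}\,w(\phi(D))$. Hence $A_\pi^{-1}$ stays bounded along a minimizing sequence, and the minimum in (1) is attained.

**Upper bounds.** These follow the approach of [6, 7], and we include them for completeness. Write $\operatorname{osc}_Ve=\max_Ve-\min_Ve$.

**Lemma 3** *For $V\subseteq D$ and $n\ge d$, there are at most $15n$ queries in $V$ whose least squares error $e=\hat f-f$ satisfies*

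$$\mathbb E\operatorname{osc}_Ve\le2\omega(V)/\sqrt n,\qquad \Pr\big(\operatorname{osc}_Ve>6\omega(V)\sqrt{s/n}\big)\le e^{-s}\quad(s\ge1).$$

*Proof.* By [12], a sum $A$ of positive semidefinite rank-one matrices in dimension $d+1$ has a nonnegative reweighting $A'$ with at most $4(d+1)$ terms and $A\preceq A'\preceq9A$. Apply this to the vectors $(\phi(x),1)$ weighted by an optimal design $\pi$. We obtain weights $\pi'$ of total mass at most 9 with $A_{\pi'}\succeq A_\pi$.

Query each $x$ exactly $\lceil n\pi'(x)\rceil$ times. This takes at most $9n+4(d+1)\le15n$ queries, and the estimator has covariance at most $(nA_\pi)^{-1}$. The first bound follows. Each difference $e(x)-e(x')$ has standard deviation at most $\sqrt{2\pi}\,\omega(V)/\sqrt n$, so concentration gives the second. ∎

For Theorem 2 with $T\ge15d$, take $V=D$ and $n=\lfloor T/15\rfloor$, and recommend a maximizer of $m+\hat f$. Its regret is at most $\operatorname{osc}_De$. For $T<15d$, a maximizer of $m$ has regret at most 2, which suffices by (2). Playing that point also settles Theorem 1 when $T\le\omega_*^2$. For larger $T$ we use Figure 1.

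```
Algorithm 2.1: WIDTH ELIMINATION(D, m, T)

ε_i = 2^i ω*/√T;   i_0 = least i with ε_i ≥ 1
V ← {x : m(x) ≥ max m − 2}
for i ← i_0 down to 0
    Run Lemma 3 on V with n_i = max{d, ⌈36 (i+1) ω*² / ε_i²⌉}
    Fit f̂ by least squares to the data of this phase
    V ← {x ∈ V : (m + f̂)(x) ≥ max_V (m + f̂) − ε_i}
Play any point of V in the remaining rounds
```

Figure 1: Elimination with width-optimal designs. The run stops after $T$ queries.

Initially $V$ contains an optimal point, and all its points have regret at most 4. Phase $i$ has $\operatorname{osc}_Ve\le\varepsilon_i$ except with probability $e^{-(i+1)}$. As long as every phase succeeds, an optimal point survives phase $i$, and all survivors have regret at most $2\varepsilon_i$. So if the phases before phase $i$ succeed, every point played from then on has regret at most $4\varepsilon_i$.

By (2) and $\varepsilon_i\le2$, we have $n_i\le C(i+1)\omega_*^2/\varepsilon_i^2$. The expected regret is therefore at most

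$$2\varepsilon_0T+\sum_i4\varepsilon_i\big(15n_i+e^{-(i+1)}T\big)\le C\omega_*\sqrt T\Big(1+\sum_{i\ge0}\big[(i+1)2^{-i}+(2/e)^i\big]\Big).$$

Both upper bounds are proved.

**Lower bounds.** Theorem 2 implies the lower bound in Theorem 1. Apply it with ground set a subset $W$ attaining $\omega_*$. (If $W$ has rank at most one, then $\omega_*\le1\le\sqrt\pi\,\omega(D)$, and we use $D$ instead.) An algorithm with finite cumulative regret plays only feasible points, which lie in $W$. Recommending one of its plays uniformly at random divides its regret by $T$.

It remains to bound $\mathcal E_T^*$ from below. Write $\omega=\omega(D)$. A standard change of measure handles small $\omega$ (compare [5]).

**Lemma 4** *For $m=0$, the minimax simple regret is at least $c\min\{1,\sqrt{d/T}\}$.*

*Proof.* Take coordinates in which the Kiefer–Wolfowitz design has $A_\pi=I$. Let $\varepsilon=\min\{1,\frac18\sqrt{d/T}\}$, draw $z\sim\pi$, and put $f_z=\varepsilon\langle\phi(z),\phi\rangle/d$. Then $|f_z|\le\varepsilon=f_z(z)$, and $\mathbb E_zf_z(x)^2\le\varepsilon^2/d$ for every $x$.

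Let $P_z$ and $P_0$ be the laws of the run under $f_z$ and under $f=0$. Then $\mathbb E_z\mathrm{KL}(P_0\|P_z)\le T\varepsilon^2/(2d)$. Pinsker's inequality gives $\mathbb Ef_z(\hat x)\le\varepsilon/\sqrt d+\varepsilon^2\sqrt{T/d}\le\frac56\varepsilon$. ∎

We may therefore assume

$$\omega\ge C_0L^9\sqrt d.\tag{3}$$

Here $C_0$ is a large universal constant that will be fixed last. The constants $c,C$ in Lemmas 5–8 do not depend on it.

An adaptive algorithm can concentrate its queries on whatever it is looking for. To defeat this, we construct one Gaussian function with many *independent* good points, and make just one of them feasible by hiding it among decoys. The information gain is shared among the good points, and the algorithm cannot tell which one matters.

The first step finds a subspace in which the width is spread over many directions. We write $P_F$ for the orthogonal projection onto $F$.

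**Lemma 5** *There are $r\le d$ and a linear image $u:D\to\mathbb R^r$ of $\phi$ such that $|u(x)|^2\le rL$ for all $x$, $w(u(D))\le\omega$, and $w(P_Fu(D))\ge\omega/(2L)$ for every subspace $F$ of codimension at most $r/2$.*

*Proof.* Take coordinates in which an optimal design has $A_\pi=I$. Let $\psi(y)=\max_x\langle\phi(x),y\rangle$ and $\Gamma=\mathbb E[\nabla\psi(g)g^\top]$. This matrix is the Hessian at zero of the convex function $y\mapsto\mathbb E\psi(y+g)$. So $\Gamma\succeq0$, and $\operatorname{tr}\Gamma=\mathbb E\psi(g)=\omega$.

Move $\pi$ toward the point mass at $x$. Then $A_\pi^{-1/2}$ has derivative $(I-\phi(x)\phi(x)^\top)/2$. Since $\psi$ is Lipschitz and almost everywhere differentiable, the width has derivative $(\omega-\phi(x)^\top\Gamma\phi(x))/2$. Optimality gives $\phi(x)^\top\Gamma\phi(x)\le\omega$ for all $x$.

Because $\sum_{i\le d}1/i\le L$, there is an $r$ for which the $r$th largest eigenvalue of $\Gamma$ is at least $\omega/(rL)$. Let $u$ be the projection of $\phi$ onto the top $r$ eigenvectors. The first two claims follow. For the third, $\nabla\psi(g)\in\phi(D)$ almost surely, so

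$$w(P_Fu(D))\ge\mathbb E\langle\nabla\psi(g),P_Fg\rangle=\operatorname{tr}(P_F\Gamma)\ge\omega/(2L).\qquad∎$$

Next we localize the width to small clusters. A *selector* is a randomized map $S:\mathbb R^r\to D$. Let $\nu_S$ be the law of $S(g)$, and let $\bar u_S$ be the mean of $u$ under $\nu_S$.

**Lemma 6** *There are a number $H\ge cC_0^2L^{13}$, an integer $q\in[cr/L,r]$, and a finitely supported distribution on selectors with the following properties, where $\rho=C\omega/\sqrt H$.*

*(a) Each selector has a range of at most $e^H$ points, whose image under $u$ has diameter at most $\rho$.*

*(b) If $S$ is drawn independently of $g$, then $\mathbb E[(u(S(g))-\bar u_S)g^\top]=(b/q)P$. Here $P$ is an orthogonal projection of rank $q$, and $b\ge c\omega/L^3$.*

*Proof.* There are $K\le CL$ scales $\delta\in\{1,2,4,\dots\}$ with $\delta\le2\sqrt{rL}$. Put $a=c\omega/L^2$ with $c$ small. We claim that some scale satisfies

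$$\log\mathcal P(P_Fu(D),\delta)\ge(a/\delta)^2\quad\text{for every $F$ of codimension at most }r/(2K).\tag{4}$$

Otherwise, choose a violating subspace for each scale, and let $F$ be their intersection. Its codimension is at most $r/2$. Projection cannot increase packing numbers, so chaining and (3) give $w(P_Fu(D))\le\sqrt r+CKa<\omega/(2L)$. This contradicts Lemma 5.

Fix such a scale and set $H=(a/\delta)^2$. The lower bound on $H$ follows from (3) and $\delta^2\le4dL$. By Sudakov's inequality, $u(D)$ is covered by at most $e^{H/2}$ sets of diameter at most $\rho=C\omega/\sqrt H$. For each $F$ in (4), the pigeonhole principle now gives a set $U\subseteq D$ with $e^{H/2}\le|U|\le e^H$ and $\operatorname{diam}u(U)\le\rho$, on which $P_Fu$ is $\delta$-separated.

Let $\mathcal Q=\{Q:0\preceq Q\preceq I,\ \operatorname{tr}(I-Q)\le r/(4K)\}$. Given $Q\in\mathcal Q$, let $F$ be spanned by its eigenvectors with eigenvalue at least $1/2$. This subspace is allowed in (4), and $Qu$ is $\delta/2$-separated on the corresponding $U$. Define $S(y)=\arg\max_{x\in U}\langle Qu(x),y\rangle$ and $\Gamma_S=\mathbb E[u(S(g))g^\top]$. By Sudakov's inequality,

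$$\operatorname{tr}(Q\Gamma_S)=w(Qu(U))\ge c\delta\sqrt H=ca.$$

By compactness, finitely many selectors achieve half of this bound throughout $\mathcal Q$. The minimax theorem gives a mixture of them whose average $\bar\Gamma$ satisfies $\operatorname{tr}(Q\bar\Gamma)\ge ca$ for all $Q\in\mathcal Q$.

Take a singular value decomposition $\bar\Gamma=\sum_is_ie_i\tilde e_i^\top$ with $s_1\ge s_2\ge\cdots$, and let $q=\lfloor r/(4K)\rfloor+1$. Testing with $Q=I-\sum_{i<q}e_ie_i^\top$ gives $rs_q\ge ca$.

Let $O=\sum_{i\le q}(s_q/s_i)\tilde e_ie_i^\top$, which is a contraction. Modify every selector so that it first replaces its input $y$ by $Oy+(I-OO^\top)^{1/2}\zeta$, with a fresh standard Gaussian $\zeta$. This preserves $\nu_S$ and turns $\bar\Gamma$ into $\bar\Gamma O=s_q\sum_{i\le q}e_ie_i^\top$. Subtracting $\bar u_S$ does not change this matrix. So (b) holds with $b=qs_q\ge ca/K$. ∎

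The central step produces many independent points that all correlate with the same Gaussian vector. Isolating the linear term by Bernstein's inequality is the device behind Pisier's bound on the $K$-convexity constant [14].

**Lemma 7** *There are an integer $M$ with $cr/(LH)\le M\le d$ and a joint law of $g$ and pairs $(S_j,Z_j)_{j\le M}$ such that:*

*(a) the pairs are i.i.d., with $S_j$ distributed as in Lemma 6 and $Z_j\sim\nu_{S_j}$ given $S_j$;*

*(b) $g$ is standard Gaussian and independent of $\mathbf S=(S_1,\dots,S_M)$;*

*(c) the vectors $\Delta_j=u(Z_j)-\bar u_{S_j}$ satisfy $\mathbb E\langle g,\Delta_j\rangle\ge v$, where $v=c\omega/L^4$.*

*Proof.* We construct $\lfloor q/(8H)\rfloor+1$ pairs in turn, maintaining (a) and (b). Let $\mathcal H$ consist of the first $j-1$ pairs. By (b) and Lemma 6(a), the mutual information satisfies $I(g;\mathcal H)\le(j-1)H\le q/8$.

Talagrand's inequality [13] states that $W_2^2(\mu,N(0,I))\le2\,\mathrm{KL}(\mu\|N(0,I))$. Apply it to each conditional law of $g$ given $\mathcal H$. This gives a standard Gaussian $g'$, *independent of $\mathcal H$*, with $\mathbb E|g-g'|^2\le q/4$.

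Draw $S_j$ and a standard Gaussian $\zeta$ afresh. For a fixed $s\in[-\frac12,\frac12]$, set

$$Z_j=S_j\big(sg'+\sqrt{1-s^2}\,\zeta\big).$$

Properties (a) and (b) persist for every $s$. It remains to choose $s$.

Let $\Psi(g')=\mathbb E[g-g'\mid g']$, and let $\Lambda(y)$ be the mean of $u(S(y))-\bar u_S$ over the selector and its internal randomness. Let $\Psi_n$ and $\Lambda_n$ be their Hermite components of degree $n$. Since $\Lambda_0=0$, Mehler's formula gives

$$\mathbb E\langle g,\Delta_j\rangle=sb+\sum_{n\ge1}a_ns^n,\qquad a_n=\langle\Psi_n,\Lambda_n\rangle_{L^2}.$$

We have $\|\Psi\|_{L^2}\le\sqrt q/2$ and $\|\Lambda\|_{L^2}\le\rho$. Lemma 6(b) gives $\|\Lambda_1\|_{L^2}=b/\sqrt q$. Hence $|a_1|\le b/2$ and $\sum_n|a_n|\le\rho\sqrt q$.

Bernstein's inequality says that a polynomial $p$ of degree at most $n$ has $|p'(0)|\le2n\max_{|s|\le1/2}|p(s)|$. Applying it to the truncated series, we find an $s$ with

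$$|\mathbb E\langle g,\Delta_j\rangle|\ge\frac b{4n}-2^{-n}\rho\sqrt q.$$

Since $\rho\sqrt q/b\le CL^3\sqrt d$, taking $n=\lceil CL\rceil$ makes the right side at least $b/(8n)\ge v$.

At least half of these expectations have the same sign. Keep those pairs, and replace $g$ by $-g$ if the sign is negative. This leaves $M\ge q/(16H)$ pairs. ∎

**The hard instance.** For a small universal constant $c_1$, set

$$\eta=c_1L^{-4},\qquad h=\eta^2H,\qquad N=\lceil e^{4h}\rceil,\qquad \tau=\min\Big\{\frac{\eta^{3/2}}{L\sqrt T},\ \frac1{4\rho\sqrt H}\Big\}.$$

The constants denoted $C$ below do not depend on $c_1$. Once $c_1$ is chosen, Lemma 6 lets us fix $C_0$ so that $h\ge L/\eta$.

Let $\Pi$ project onto the orthogonal complement of $\bar u_{S_1},\dots,\bar u_{S_M}$, and define

$$f(x)=\tau\langle\Pi g,u(x)\rangle.$$

Form an $M\times N$ array $\mathbf X$ as follows. Choose a uniformly random position $(j_*,i_*)$ and place $Z_{j_*}$ there. Fill every other position $(j,i)$ with a *decoy* drawn independently from $\nu_j:=\nu_{S_j}$. Let $m$ be zero on the entries of $\mathbf X$ and $-\infty$ elsewhere.

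**Lemma 8** *An algorithm that sees $\mathbf S$ and $\mathbf X$ and makes $T$ adaptive queries in $D$ identifies $(j_*,i_*)$ with probability at most $C\eta$.*

*Proof.* Condition on $\mathbf S$ throughout. Let $Y$ be the transcript, including the algorithm's random seed. Let $P_0$ be the reference experiment in which *every* entry of $\mathbf X$ is a decoy, so that $\mathbf X$ is independent of $(g,Z_1,\dots,Z_M)$. Under $P_0$, the posterior of $g$ given $(\mathbf X,Y)$ is $N(\mu,(I+B)^{-1})$, where

$$B=\tau^2\sum_t\Pi u(x_t)u(x_t)^\top\Pi,\qquad\operatorname{tr}B\le\eta^3r/L.$$

Let $\lambda$ be its density with respect to $N(0,I)$. With $\lambda$ held fixed, put $\ell_j(x)=\mathbb E[\lambda(g)\mid Z_j=x]$.

By Bayes' rule, $\ell_j$ is the posterior density of $Z_j$ with respect to $\nu_j$ under $P_0$. Moreover, $\ell_j(X_{ji})$ is the likelihood ratio of $(\mathbf X,Y)$ between the true experiment given $(j_*,i_*)=(j,i)$ and $P_0$. Indeed, $\mathbf X$ has the same law in both, and in the former $g$ is drawn conditionally on $Z_j=X_{ji}$. Define

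$$\hat G(\lambda)=\frac1{MN}\sum_{j,i}\min\{\ell_j(X_{ji}),e^h\},\qquad G(\lambda)=\frac1M\sum_j\int\min\{\ell_j,e^h\}\,d\nu_j\le1.$$

Each likelihood ratio has mean one under $P_0$, and $\ell\le e^h+(\ell-e^h)_+$. So a guess $(\hat\jmath,\hat\imath)$ succeeds with probability

$$\frac1{MN}\mathbb E_0\,\ell_{\hat\jmath}(X_{\hat\jmath\hat\imath})\le\frac{e^h}{MN}+1-\mathbb E_0\hat G(\lambda).\tag{5}$$

*Step 1: the information gain is shared.* The $Z_j$ are independent. By this and data processing, under $P_0$,

$$\sum_jI(Z_j;\mathbf X,Y)\le I(g;\mathbf X,Y)=\tfrac12\mathbb E_0\log\det(I+B)\le\eta^3r/L.$$

For $\ell\ge0$ we have $(\ell-e^h)_+\le(\ell\log\ell+1)/h$. Since $r/M\le CLH$, it follows that

$$1-\mathbb E_0G(\lambda)\le\frac1h\Big(\frac{\eta^3r}{LM}+1\Big)\le C\eta.\tag{6}$$

*Step 2: seeing the array does not help.* The posterior depends on $\mathbf X$, so we compare $\hat G$ with $G$ uniformly over posteriors, as in soft covering arguments [15]. Since $\mathbb E_0|\mu|^2\le r$, we have $|\mu|^2\le r/\eta$ with probability at least $1-\eta$.

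On that event, put $\epsilon=\eta/(4r)$. Round the entries of $B+\frac32\epsilon I$ to the nearest multiples of $\epsilon/r$. This gives $B'$ with $B+\epsilon I\preceq B'\preceq B+2\epsilon I$. Round $\mu$ to a grid point $\mu'$ with $|\mu-\mu'|\le\epsilon/(2r)$. Let $\lambda'$ be the density of $N(\mu',(I+B')^{-1})$ with respect to $N(0,I)$. It belongs to a deterministic finite set $\mathcal N$ with $\log|\mathcal N|\le Cr^2\log(2r/\eta)$.

Using $\|I+B\|\le2r$ and writing $z=y-\mu'$, we have for every $y$

$$2\log\frac{\lambda'(y)}{\lambda(y)}\le2r\epsilon-\epsilon|z|^2+4r|z||\mu-\mu'|+2r|\mu-\mu'|^2\le4r\epsilon=\eta.$$

So $\lambda-(1-\eta)\lambda'$ is nonnegative and has integral $\eta$. Consequently $\hat G(\lambda)\ge(1-\eta)\hat G(\lambda')$ and $G(\lambda')\ge G(\lambda)-\eta$.

For fixed $\lambda'$, the variable $\hat G(\lambda')$ is an average of $MN$ independent terms in $[0,e^h]$, with mean $G(\lambda')$. Hoeffding's maximal inequality gives

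$$\mathbb E_0\max_{\lambda'\in\mathcal N}\big(G(\lambda')-\hat G(\lambda')\big)_+\le e^{-h}\sqrt{\log(|\mathcal N|+1)}\le\eta,$$

because $h\ge L/\eta$ and $\eta$ is small. Including the event $|\mu|^2>r/\eta$, we get $\mathbb E_0\hat G(\lambda)\ge\mathbb E_0G(\lambda)-4\eta$. Combine this with (5) and (6). ∎

*Proof of the lower bound in Theorem 2.* Fix an algorithm for each feasible set, and run the one corresponding to $\mathbf X$. We may assume that its recommendation $\hat x$ is feasible. Note that $\rho\le\rho\sqrt h\le C\eta\omega$. On the range of $S_j$ we have $f(x)=\tau\langle\Pi g,u(x)-\bar u_{S_j}\rangle$.

*The hidden point is good.* The $\Delta_j$ are independent and centered, so $\mathbb E|\sum_j\Delta_j|^2\le M\rho^2$. Also $\mathbb E|(I-\Pi)g|^2\le M$. By Lemma 7 and Cauchy–Schwarz,

$$\mathbb Ef(Z_{j_*})=\frac\tau M\,\mathbb E\Big\langle g-(I-\Pi)g,\ \sum_j\Delta_j\Big\rangle\ge\tau(v-\rho).$$

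*The decoys are poor.* Given $\mathbf S$, they are independent of $g$. The maximum of zero and their values therefore has mean at most $\tau\rho\sqrt{2\log(MN)}\le C\tau\eta\omega$.

*The recommendation is poor.* Let $\Xi$ be the maximum of $|f|/\tau$ over the ranges of all the $S_j$. Given $\mathbf S$, its mean is at most $\Xi_0:=2\rho\sqrt H\le C\omega$ and its variance is at most $\rho^2$. Hence $\mathbb E(\Xi-\Xi_0)_+\le\rho$.

Regard the first position of $\hat x$ in the array as a guess of $(j_*,i_*)$. If the guess is wrong, then $\hat x$ is a decoy. By Lemma 8,

$$\mathbb Ef(\hat x)\le C\tau\eta\omega+\tau(C\eta\,\Xi_0+\rho)\le C\tau\eta\omega.$$

*The function is admissible.* On the event $\{\Xi\le2\Xi_0\}$, the choice of $\tau$ ensures $|f|\le1$ on the feasible set. The complementary event contributes at most $2\tau\,\mathbb E[\Xi;\,\Xi>2\Xi_0]\le4\tau\rho$ to the expected regret.

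The admissible instances thus contribute at least $\tau(v-C\eta\omega)$, which is at least $\tau v/2$ when $c_1$ is small. So for some feasible set and some admissible $f$, the chosen algorithm has expected regret at least

$$\tau v/2\ge cL^{-11}\min\{1,\omega/\sqrt T\}.$$

The algorithms were arbitrary, so Theorem 2 follows, and with it Theorem 1. ∎

If $k(x,x)\le1$, both theorems also hold for the unit ball of the RKHS, once $T$ exceeds a threshold depending on the kernel. The ball is contained in our function class, which gives the upper bounds. In the lower bounds, $f$ is a vanishing multiple of a random function whose law does not depend on $T$. By dominated convergence, discarding the event $\|f\|_k>1$ loses a vanishing fraction of the bound.

**Three classes of kernels.** Suppose first that $|D|$ is polynomial in $d$. By (2), $\omega_*$ equals $\sqrt d$ up to a factor $O(\sqrt{\log d})$. The information gain then describes the regret up to logarithms.

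Next take strings $D=\{\pm1\}^n$, with one feature for each product of $p$ distinct coordinates. Here $p$ is fixed, $n\ge2p$, and $d=\binom np$. Let $w=w(\phi(D))$. Symmetry under sign flips and permutations gives $\mathbb E[\nabla\psi(g)g^\top]=(w/d)I$, with $\psi$ as in Lemma 5. Every design has $\operatorname{tr}A_\pi=d$, so its width is at least $(w/d)\operatorname{tr}A_\pi^{-1/2}\ge w$.

Now choose the coordinates of $x$ in order, each time making the sum of the newly completed terms of $\langle\phi(x),g\rangle$ nonnegative. This shows $w\ge\sqrt{2/\pi}\sum_{i=p}^n\binom{i-1}{p-1}^{1/2}$. Together with (2), we get $\omega_*=\Theta(n^{(p+1)/2})$. Hence, up to logarithms in $n$,

$$R_T^*=\tilde\Theta\big(\sqrt{n^{p+1}T}\big)\qquad\text{for }T\ge n^{p+1}.$$

In this case the factor $\sqrt{\log|D|}$, and with it the length of the strings, is unavoidable.

Finally, take the strings with $p=1$ and adjoin $n'=\lceil n^{3/2}\rceil$ independent arms. For any subset, averaging the Kiefer–Wolfowitz designs of its two parts gives width at most $C(n+\sqrt{n'\log n'})\le Cn$. The strings alone give $\omega_*\ge cn$. So $R_T^*=\tilde\Theta(n\sqrt T)$ for $T\ge n^2$. By comparison, $\sqrt{dT}$ is of order $n^{3/4}\sqrt T$ and $\sqrt{dT\log|D|}$ is of order $n^{5/4}\sqrt T$. Both classical bounds miss by a polynomial factor, while the design criterion (1) gives the rate.
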